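# On the anticipative Kalman–Bucy filter and the limits of its stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a detectable and controllable linear filtering model with constant coefficients, whose initial state is jointly Gaussian with the noises and may depend on the entire future of the observation noise. Lin, Liu and Tindel showed, for nondegenerate signal noise, that the filter forgets this dependence if it is confined to a bounded time interval. We determine the large time behavior of the error covariance for an arbitrary correlation.

For initial states independent of the signal noise, the sharp asymptotic lower bound is $(\gamma^{-1}+J_0)^{-1}$, where $\gamma$ is the classical steady state and $J_0$ is the cheap control cost. Within this class, every correlation is forgotten if and only if a minimum phase condition holds. For the other systems, which have degenerate signal noise, we find the exact stability thresholds for the initial covariance and for the decay of the correlation. If there are more independent sensors than signal noises, no decay rate can replace compact support. Radar tracking with a Doppler sensor is an example.

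**Contents.** 1. Introduction. 2. Dual pairs and resonances. 3. Anticipative filter: Large time behavior. 4. Anticipative filter: Limits of stability. 5. The total gain. 6. Application to radar tracking.

## 1. Introduction

In linear filtering, a signal $X$ with values in $\mathbb R^m$ is estimated from an observation $Z$ with values in $\mathbb R^n$, where

$$
X_t=X_0+\int_0^t aX_s\,ds+\sigma W_t,\qquad Z_t=\int_0^t hX_s\,ds+N_t. \tag{1.1}
$$

Here $a,\sigma,h$ are constant matrices, and $W,N$ are independent standard Brownian motions. Write $\hat X_t=\mathbb E(X_t|\mathcal F^Z_t)$ and $P_t=\operatorname{Cov}(X_t-\hat X_t)$. If $(a,h)$ is detectable and $(a,\sigma)$ is controllable, the equation

$$
a\gamma+\gamma a^T+\sigma\sigma^T-\gamma h^Th\gamma=0 \tag{1.2}
$$

has exactly one symmetric solution for which $\bar a=a-\gamma h^Th$ is a stable matrix. This solution is positive definite, and $P_t\to\gamma$ for every Gaussian $X_0$ independent of the noises [6, Chapters 3–4]. Stability for non-Gaussian initial laws is treated in [11] and, quantitatively, in [10]. These works also take $X_0$ independent of the noises.

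Initial states correlated with the noise were considered by Aase, Bjuland and Øksendal [1]. Lin, Liu and Tindel [8] derived filter equations for general $\sigma$ when

$$
\rho(t)=\mathbb E(N_tX_0^T)
$$

is of class $C^2$. For $\sigma=I$ and compactly supported $\rho'$, they proved that $P_t\to\gamma$ exponentially fast [8, Theorem 4.4]. We know of no later stability result for this model.

We ask how far the support assumption can be weakened, and how much accuracy anticipation can give to the filter. The following assumption is in force throughout.

**Hypothesis 1.1.** The pair $(a,h)$ is detectable, the pair $(a,\sigma)$ is controllable, and $(X_0,W,N)$ is a centered Gaussian family.

No regularity is required of $\rho$. It is automatically absolutely continuous, with $\rho'\in L^2(\mathbb R_+)$. Let $\mathcal A_1$ be the class of all initial states satisfying Hypothesis 1.1. Let $\mathcal A_0$ be the subclass of those independent of $W$, which is the setting of the proofs in [8]. We call the filter *stable* if $P_t\to\gamma$. Our results are as follows.

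*(i)* For every $X_0\in\mathcal A_1$ we have $P_t=(\gamma^{-1}+\mathcal I_t)^{-1}+o(1)$. The matrix $\mathcal I_t$ is computed from certain exact linear relations between $X_0$ and the noises, which we call resonances (Theorem 3.2).

*(ii)* In $\mathcal A_0$, every limit point of $P_t$ is at least $(\gamma^{-1}+J_0)^{-1}$, with $J_0$ defined in (2.4). An exponentially decaying $\rho'$ attains this bound. All initial states in $\mathcal A_0$ with covariance at most $\Sigma$ give stable filters if and only if $\lambda_{\max}(\Sigma J_0)<1$. In $\mathcal A_1$, the sharp bound is the error of the *noncausal smoother* (Theorem 4.1).

*(iii)* Let $\beta$ be the supremum of the real parts of the zeros of the system, defined in (4.1). For $X_0\in\mathcal A_0$, Theorem 4.4 gives the following answer on the support assumption.

| System | What can replace compact support of $\rho'$ |
|---|---|
| $\beta\le0$ | No condition is needed. |
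| $0<\beta<\infty$ | $\rho'=o(e^{-\beta t})$ suffices, and $\rho'=O(e^{-\beta t})$ does not. |
| $\beta=\infty$ | No decay rate suffices. |

The first case includes $\sigma=I$. The last includes all systems with $\operatorname{rank}h>\operatorname{rank}\sigma$. In $\mathcal A_1$, no decay rate suffices as soon as $h\ne0$, even for $\sigma=I$.

*(iv)* The total gain $\int_0^\infty\operatorname{tr}(\gamma-P_t)_+\,dt$ is bounded uniformly over $\mathcal A_0$ if and only if $\beta<0$. For $\sigma=I$ it is at most $m\|\gamma\|^2$, however strong the anticipation (Theorem 5.1).

*(v)* The radar model of [8] is stable for every $X_0\in\mathcal A_0$. After a Doppler sensor is added, $P_t$ can converge to a different limit or oscillate forever (Section 6).

Resonances are destroyed by a nondegenerate independent perturbation of $X_0$. For the extremal initial states, however, the improvement survives a perturbation of size $\tau$ for a time of order at least $\log(1/\tau)$; see Remark 4.2.

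The proofs avoid enlargement of filtration and rest on two ingredients.

*(a)* We use the classical duality between filtering and control [5]. A resonance lets the observer read a functional of the future observations from the past ones. Combining it with the usual estimate gives a formula of the two-filter type of Mayne [9] and Fraser and Potter [4]. The noise-decoupled functionals involved are analogous to the parity relations of fault detection [2].

*(b)* We compare the residual of the classical filter with a white noise, from which it differs by an operator of finite rank. This shows that resonances are the only source of a lasting gain.

The link between the vanishing of $J_0$ and the location of the zeros is due to Kwakernaak and Sivan [7] and Francis [3]. The transposed condition governs the small noise limit of the classical filter [7, 12]. In our problem the noise level is fixed, and the zeros enter through the initial state.

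**Notation 1.2.** We write $L^2=L^2(\mathbb R_+;\mathbb R^n)$, and $L^2_t$ for the subspace of functions supported in $[0,t]$. For a symmetric matrix $S$, the Moore–Penrose inverse is $S^\dagger$ and the positive part is $S_+$. Matrix inequalities are inequalities between quadratic forms. Positive constants $c,C$ may change from line to line.

## 2. Dual pairs and resonances

We first describe how an anticipative initial state can keep supplying information at all times.

**Definition 2.1.** A *dual pair* is a couple $(y,g)\in L^2(\mathbb R_+;\mathbb R^m\times\mathbb R^n)$, with $y$ locally absolutely continuous, such that

$$
\dot y=-a^Ty-h^Tg. \tag{2.1}
$$

Let $\mathcal D_1$ be the space of dual pairs, and $\mathcal D_0$ the subspace on which $\sigma^Ty\equiv0$. Set

$$
M_t(y,g)=\int_t^\infty\big(g_s^TdN_s+y_s^T\sigma\,dW_s\big),\qquad
q_t(y,g)=\int_t^\infty\big(|g_s|^2+|\sigma^Ty_s|^2\big)ds .
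$$

A dual pair is a *resonance* of $X_0$ if $y_0^TX_0+M_0(y,g)=0$ almost surely. The space of resonances is denoted by $\mathcal R$.

Every dual pair satisfies $y_t\to0$, since $y$ and $\dot y$ are square integrable. Integrating $y^TX$ by parts gives

$$
\int_0^tg_s^TdZ_s=(y_0^TX_0+M_0)-(y_t^TX_t+M_t). \tag{2.2}
$$

Only Wiener integrals occur here, so no adaptedness is needed. For a resonance, (2.2) becomes

$$
y_t^TX_t+M_t=-\int_0^tg_s^TdZ_s. \tag{2.3}
$$

Thus at time $t$ the observer has a measurement of $y_t^TX_t$. Its error has variance $q_t$ and is independent of the noises up to time $t$.

To find how informative such a measurement can be, define for $\varepsilon\in\{0,1\}$

$$
x^TJ_\varepsilon x=\inf\int_0^\infty\big(|h\xi_s|^2+\varepsilon|u_s|^2\big)ds . \tag{2.4}
$$

The infimum runs over all square integrable $(\xi,u)$ with $\dot\xi=a\xi+\sigma u$ and $\xi_0=x$. We call such couples trajectories from $x$. The next lemma is a form of linear quadratic duality, with a proof that includes the singular case $\varepsilon=0$.

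**Lemma 2.2.** *Formula (2.4) defines a positive semidefinite matrix $J=J_\varepsilon$. Let $V$ be its range.*

*(a) For $(y,g)\in\mathcal D_\varepsilon$, $t\ge0$ and $x\in\mathbb R^m$, we have $(x^Ty_t)^2\le(x^TJx)\,q_t$. Consequently*

$$
y_t\in V,\qquad y_t^TJ^\dagger y_t\le q_t,\qquad |y_t|^2\le\|J\|\,q_t .
$$

*(b) There is a subspace $\mathcal O_\varepsilon\subset\mathcal D_\varepsilon$ of real analytic, exponentially decaying pairs with the following property. For every $t\geq0$, the map $(y,g)\mapsto y_t$ is a bijection from $\mathcal O_\varepsilon$ onto $V$, and $q_t=y_t^TJ^\dagger y_t$ on $\mathcal O_\varepsilon$.*

*Proof.* By controllability, there is a matrix $K$ such that $a+\sigma K$ is stable. In particular there are trajectories from every $x$.

Let $\mathcal S$ be the space of the functions $(h\xi,\varepsilon u)$ associated with trajectories from $0$. Given a trajectory from $x$, let $(g^x,-p^x)$ be the orthogonal projection of $(h\xi,\varepsilon u)$ onto $\mathcal S^\perp$. It depends only on $x$, and linearly so. Its squared norm is the infimum in (2.4), which proves the first assertion. Note that $p^x=0$ when $\varepsilon=0$.

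For $(y,g)\in\mathcal D_\varepsilon$ and a trajectory from $x$, integration of $\frac d{dt}(y^T\xi)$ gives

$$
x^Ty_0=\big\langle(g,-\sigma^Ty),(h\xi,\varepsilon u)\big\rangle. \tag{2.5}
$$

The Cauchy–Schwarz inequality proves the first claim of (a) for $t=0$, and a time shift proves it for all $t$. The consequences follow by taking $x\in\ker J$, $x=J^\dagger y_t$ and $x=y_t$. In particular, $q_0$ is positive definite on $\mathcal D_\varepsilon$.

For (b), set

$$
y^x_t=\int_t^\infty e^{(a+\sigma K)^T(s-t)}\big(h^Tg^x_s-K^Tp^x_s\big)ds .
$$

For square integrable $w$, consider the trajectory from $0$ with $u=K\xi+w$. Orthogonality to $\mathcal S$ and Fubini's theorem give $\langle\sigma^Ty^x-p^x,w\rangle=0$. Hence $\sigma^Ty^x=p^x$, and differentiating $y^x$ shows that $(y^x,g^x)\in\mathcal D_\varepsilon$.

Apply (2.5) to this pair and to trajectories from arbitrary points. We obtain $y^x_0=Jx$, and therefore

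$$
q_0(y^x,g^x)=x^TJx=(y_0^x)^TJ^\dagger y_0^x .
$$

Let $\mathcal O_\varepsilon=\{(y^x,g^x):x\in\mathbb R^m\}$. By (a) and strict convexity, $\mathcal O_\varepsilon$ consists of the unique minimizers of $q_0$ in $\mathcal D_\varepsilon$ with prescribed initial value in $V$.

The left shift of a minimizer is a minimizer, since otherwise we could replace its tail and decrease $q_0$. The left shifts thus form a continuous semigroup on the finite dimensional space $\mathcal O_\varepsilon$, and this semigroup tends to zero. It is therefore the exponential of a stable matrix. In particular each shift is invertible, and (b) follows. ∎

We now collect all the measurements (2.3).

**Lemma 2.3.** *If $X_0\in\mathcal A_\varepsilon$, then $\mathcal R\subset\mathcal D_\varepsilon$ and $\dim\mathcal R\le\operatorname{rank}J_\varepsilon$. Every resonance satisfies*

$$
g=-\rho'y_0,\qquad q_0=y_0^T\operatorname{Cov}(X_0)\,y_0 .
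$$

*Proof.* Take the covariance of the identity $M_0=-y_0^TX_0$ with $N_t$, and then take its variance. This gives the two formulas. If $X_0\in\mathcal A_0$, the covariance with $W_t$ gives $\sigma^Ty=0$. Finally, $y_0=0$ forces $q_0=0$, so $(y,g)\mapsto y_0\in V$ is injective on $\mathcal R$. ∎

Fix $t$. By Lemma 2.2(a), $q_t$ is positive definite on the restrictions of resonances to $[t,\infty)$. Choose resonances $(y^i,g^i)$ whose restrictions form an orthonormal basis for $q_t$, and put

$$
\mathcal I_t=\sum_iy^i_t(y^i_t)^T,\qquad S_t=-\sum_iy^i_t\int_0^t(g^i_s)^TdZ_s .
$$

Empty sums are zero. By (2.3),

$$
S_t=\mathcal I_tX_t+\sum_iy^i_t\,M_t(y^i,g^i). \tag{2.6}
$$

Neither $\mathcal I_t$ nor $S_t$ depends on the basis, and

$$
x^T\mathcal I_tx=\max\big\{(x^Ty_t)^2:\ (y,g)\in\mathcal R,\ q_t(y,g)\le1\big\}. \tag{2.7}
$$

## 3. Anticipative filter: Large time behavior

In this section we show that $S_t$ is, asymptotically, all that the classical filter misses. Let $\bar X$ be the steady state Kalman–Bucy estimate,

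$$
d\bar X_t=a\bar X_t\,dt+\gamma h^Td\nu_t,\qquad \bar X_0=0,\qquad \nu_t=Z_t-\int_0^th\bar X_s\,ds .
$$

On an extension of the probability space, take $e_0\sim\mathcal N(0,\gamma)$ independent of $(X_0,W,N)$, and solve

$$
de_t=\bar ae_t\,dt+\sigma\,dW_t-\gamma h^TdN_t .
$$

By (1.2), the process $e$ is stationary with $\operatorname{Cov}(e_t)=\gamma$. The error $X-\bar X$ solves the same equation, so

$$
X_t-\bar X_t=e_t+e^{\bar at}\zeta,\qquad \zeta=X_0-e_0. \tag{3.1}
$$

Since $\operatorname{Cov}(X_t-\bar X_t)=P_t+\operatorname{Cov}(\hat X_t-\bar X_t)$, stability is equivalent to $\mathbb E|\hat X_t-\bar X_t|^2\to0$.

For $f\in L^2$, define

$$
y^f_t=\int_t^\infty e^{\bar a^T(s-t)}h^Tf_s\,ds,\qquad g^f=f-h\gamma y^f,
$$

$$
B(f)=(y^f_0)^Te_0+M_0(y^f,g^f),\qquad \nu(f)=B(f)+(y_0^f)^T\zeta. \tag{3.2}
$$

**Lemma 3.1.** *(a) The map $f\mapsto(y^f,g^f)$ is a bijection from $L^2$ onto $\mathcal D_1$. It maps $\mathcal K=\{f:\nu(f)=0\}$ onto $\mathcal R$.*

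*(b) The map $B:L^2\to L^2(\Omega)$ is an isometry, and $\mathbb E[B(f)e_t]=\gamma y^f_t$.*

*(c) Up to null sets, $\mathcal F^Z_t$ is generated by $\{\nu(f):f\in L^2_t\}$.*

*Proof.* We omit the superscript $f$ when possible. The equation $\dot y=-\bar a^Ty-h^Tf$ is the same as (2.1). Conversely, given a dual pair, put $f=g+h\gamma y$. Then $y-y^f$ is a square integrable solution of $\dot u=-\bar a^Tu$, so it vanishes. Since $\nu(f)=y_0^TX_0+M_0$, this proves (a).

Equations (1.2) and (2.1) give

$$
\frac d{dt}(y^T\gamma y)=|g|^2+|\sigma^Ty|^2-|f|^2 .
$$

Hence $\mathbb EB(f)^2=y_0^T\gamma y_0+q_0=\|f\|^2$. Next, $w_t=\mathbb E[B(f)e_t]$ solves

$$
\dot w=\bar aw+\sigma\sigma^Ty-\gamma h^Tg,\qquad w_0=\gamma y_0 .
$$

So does $\gamma y$, because $\bar a\gamma+\sigma\sigma^T=-\gamma a^T$. This proves (b).

The processes $\nu$ and $Z$ generate the same filtration, since $\bar X$ is adapted to each of them. Let $f\in L^2_t$, so that $(y,g)$ vanishes after time $t$. Integrating

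$$
d(y^T\bar X)=-g^Th\bar X\,ds+(h\gamma y)^Td\nu
$$

over $[0,t]$ gives $\int_0^tf^Td\nu=\int_0^tg^TdZ$. By (2.2) this equals $\nu(f)$, which proves (c). ∎

**Theorem 3.2.** *Assume Hypothesis 1.1, and set*

$$
\Gamma_t=(\gamma^{-1}+\mathcal I_t)^{-1},\qquad \tilde X_t=\Gamma_t\big(\gamma^{-1}\bar X_t+S_t\big).
$$

*Then, as $t\to\infty$,*

$$
\mathbb E|\hat X_t-\tilde X_t|^2\to0,\qquad P_t-\Gamma_t\to0 .
$$

*In particular, the filter is stable if and only if $\mathcal I_t\to0$.*

*Proof. Step 1: The error of $\tilde X$.* By (2.6) and (3.1),

$$
X_t-\tilde X_t=U_t+\Gamma_t\gamma^{-1}e^{\bar at}\zeta,\qquad
U_t=\Gamma_t\Big(\gamma^{-1}e_t-\sum_iy_t^iM_t(y^i,g^i)\Big). \tag{3.3}
$$

The term containing $\zeta$ tends to zero in $L^2(\Omega)$, because $0\le\Gamma_t\le\gamma$. The variables $M_t(y^i,g^i)$ are orthonormal and independent of $e_t$. Therefore $\operatorname{Cov}(U_t)=\Gamma_t$.

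Write $q_t(\cdot\,;\cdot)$ for the bilinear form of $q_t$. Lemma 3.1(b) gives

$$
\mathbb E[B(f)U_t]=\Gamma_t\Big(y^f_t-\sum_iy^i_t\,q_t(y^f,g^f;y^i,g^i)\Big).
$$

This vanishes for $f\in L^2_t$, since both terms are zero. It also vanishes for $f\in\mathcal K$, by expansion in the orthonormal basis. Thus

$$
U_t\perp B(L^2_t+\mathcal K). \tag{3.4}
$$

*Step 2: Decorrelation from $\zeta$.* The difference $e_t-e^{\bar at/2}e_{t/2}$ is a Wiener integral over $[t/2,t]$. Up to a term tending to zero in $L^2(\Omega)$, the vector $U_t$ is therefore a Wiener integral over $[t/2,\infty)$ with bounded variance. The projection of the fixed vector $\zeta$ onto these Wiener integrals tends to zero. Hence $\mathbb E[U_t\zeta^T]\to0$.

*Step 3: Projection on the observations.* By (3.2), the operator $\nu:L^2\to L^2(\Omega)$ differs from an isometry by a bounded operator of finite rank. Thus $\nu^*\nu-I$ has finite rank, and $\|f\|\le C\|\nu(f)\|$ on $\mathcal K^\perp$.

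Let $f\in L^2_t$, and let $f_\perp$ be its projection onto $\mathcal K^\perp$. Then $\nu(f)=\nu(f_\perp)$ and $f_\perp\in L^2_t+\mathcal K$. By (3.2) and (3.4),

$$
\big|\mathbb E[\nu(f)U_t]\big|=\big|\mathbb E[U_t\zeta^T]\,y_0^{f_\perp}\big|\le C\,\big\|\mathbb E[U_t\zeta^T]\big\|\,\|\nu(f)\|,
$$

with $C$ independent of $t$ and $f$. By Lemma 3.1(c) and Gaussianity, $\mathbb E(U_t|\mathcal F^Z_t)$ is the projection of $U_t$ onto the closure of $\nu(L^2_t)$. Step 2 shows that it tends to zero in $L^2(\Omega)$.

Since $\tilde X_t$ is $\mathcal F_t^Z$-measurable, conditioning (3.3) gives $\hat X_t-\tilde X_t\to0$ in $L^2(\Omega)$. The remaining assertions follow from $\operatorname{Cov}(U_t)=\Gamma_t$. ∎

## 4. Anticipative filter: Limits of stability

### 4.1. The sharp lower bound

We now optimize Theorem 3.2 over the initial state.

**Theorem 4.1.** *Assume Hypothesis 1.1. Let $\varepsilon\in\{0,1\}$ and $\gamma_\varepsilon=(\gamma^{-1}+J_\varepsilon)^{-1}$.*

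*(a) For every $X_0\in\mathcal A_\varepsilon$, the function $P_t$ is bounded, and each of its limit points $P$ as $t\to\infty$ satisfies $\gamma_\varepsilon\le P\le\gamma$.*

*(b) There is $X_0\in\mathcal A_\varepsilon$ for which $P_t\to\gamma_\varepsilon$. It has covariance $J_\varepsilon^\dagger$, and $\rho'$ is real analytic and decays exponentially.*

*(c) Let $\Sigma\ge0$. The filter is stable for every $X_0\in\mathcal A_\varepsilon$ with $\operatorname{Cov}(X_0)\le\Sigma$ if and only if*

$$
\lambda_{\max}(\Sigma J_\varepsilon)<1 .
$$

*Proof.* Write $J=J_\varepsilon$. Lemmas 2.2(a) and 2.3, together with (2.7), give $0\le\mathcal I_t\le J$. Hence (a) follows from Theorem 3.2.

For (b), define a $V$-valued vector $X_0$ by requiring

$$
y_0^TX_0=-M_0(y,g)\qquad\text{for all }(y,g)\in\mathcal O_\varepsilon .
$$

By Lemma 2.2(b), this defines an element of $\mathcal A_\varepsilon$ with covariance $J^\dagger$ and with $\rho'$ as stated. We have $\mathcal R\supset\mathcal O_\varepsilon$, and equality holds by Lemma 2.3. Thus, for every $t$,

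$$
x^T\mathcal I_tx=\max\{(x^Tv)^2:v\in V,\ v^TJ^\dagger v\le1\}=x^TJx .
$$

Theorem 3.2 now gives (b).

For (c), the substitution $v=J^{1/2}w$ shows that $\lambda_{\max}(\Sigma J)\ge1$ if and only if some nonzero $v\in V$ satisfies $v^TJ^\dagger v\le v^T\Sigma v$. If $\operatorname{Cov}(X_0)\le\Sigma$, the initial value of any nonzero resonance is such a vector, by Lemmas 2.2(a) and 2.3. So $\lambda_{\max}(\Sigma J)<1$ implies $\mathcal R=\{0\}$, and the filter is stable.

Conversely, let $v$ be such a vector. Take $(y,g)\in\mathcal O_\varepsilon$ with $y_0=v$, and set

$$
X_0=-\frac{\Sigma v}{v^T\Sigma v}\,M_0(y,g).
$$

Then $X_0\in\mathcal A_\varepsilon$ and $\operatorname{Cov}(X_0)\le\Sigma vv^T\Sigma/(v^T\Sigma v)\le\Sigma$. The pair $(y,g)$ is a resonance, so for all $t$,

$$
\|\mathcal I_t\|\ge\frac{|y_t|^2}{y_t^TJ^\dagger y_t}\ge\frac1{\|J^\dagger\|}.
$$

The filter is therefore not stable. ∎

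**Remark 4.2.** (i) By the two-filter formula [4, 9], $\gamma_1$ is the steady state error of the classical smoother, which uses the entire future of $Z$. For example, take $m=n=1$, $a=0$ and $h=\sigma=1$, so that $\gamma=J_1=1$. The standard normal initial state $X_0=-\int_0^\infty e^{-s}\,d(N_s+W_s)$ gives $P_t\to1/2$.

(ii) Replace the initial state of part (b) by $X_0+\tau\eta$, where $0<\tau<1$ and $\eta$ is an independent standard Gaussian vector. No nonzero resonance remains, so the filter is stable. However, we may still use the estimator $\tilde X_t$ built for $X_0$. By (2.2), its error (3.3) acquires the extra term $\tau\Gamma_t\sum_iy^i_t(y^i_0)^T\eta$, and $\zeta$ becomes $\zeta+\tau\eta$. The shifts on $\mathcal O_\varepsilon$ are matrix exponentials, so the extra term has norm at most $C\tau e^{Ct}$. Consequently, for a small enough $c>0$, we have $P_t\le\gamma_\varepsilon+o(1)$ when $t\to\infty$ and $\tau\to0$ with $t\le c\log(1/\tau)$.

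### 4.2. Decay of the correlation

Let $\mathcal Z$ be the set of $z\in\mathbb C$ for which the equations

$$
(zI-a^T)v=h^Tw,\qquad \sigma^Tv=0 \tag{4.1}
$$

have a complex solution with $v\ne0$. We call its elements the *zeros* of the system. Outside the spectrum of $a$, they are the points where $h(zI-a)^{-1}\sigma$ has rank smaller than $\operatorname{rank}h$. Set

$$
\beta=\sup\{\operatorname{Re}z:z\in\mathcal Z\}\in[-\infty,\infty],
$$

and let $\Pi$ be the orthogonal projection onto $\ker h$.

**Lemma 4.3.** *Exactly one of the following holds.*

*(i) The set $\mathcal Z$ is finite. There are a real polynomial $\Delta$ with zero set $\mathcal Z$ and real polynomial matrices $E_1,E_2$ such that*

$$
E_1(z)\Pi(zI-a^T)+E_2(z)\sigma^T=\Delta(z)I. \tag{4.2}
$$

*(ii) We have $\mathcal Z=\mathbb C$, and (4.1) has a real polynomial solution $(v(z),w(z))$ with $v\not\equiv0$.*

*The second case holds whenever $\operatorname{rank}h>\operatorname{rank}\sigma$.*

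*Proof.* Let $A(z)$ be obtained by stacking $\Pi(zI-a^T)$ above $\sigma^T$. Then $\mathcal Z$ is the common zero set of the $m\times m$ minors of $A$. By Cramer's rule, each minor times $I$ is a left polynomial multiple of $A$. If some minor is nonzero, let $\Delta$ be the greatest common divisor of the minors. Bézout's identity gives (4.2).

Otherwise $A$ has a nonzero null vector over $\mathbb R(z)$. Clear its denominators to obtain $v$, and obtain $w$ by applying a right inverse of $h^T$ on its range. For the last assertion, note that $\operatorname{rank}A(z)\le m-\operatorname{rank}h+\operatorname{rank}\sigma$. ∎

**Theorem 4.4.** *Assume Hypothesis 1.1. The filter is stable whenever $X_0\in\mathcal A_0$ and $\rho'$ has compact support. Moreover, let $\omega:\mathbb R_+\to(0,\infty)$ be any continuous function.*

*(a) If $\beta\le0$, then $J_0=0$ and the filter is stable for every $X_0\in\mathcal A_0$.*

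*(b) If $0<\beta<\infty$, the filter is stable for every $X_0\in\mathcal A_0$ with $\rho'(t)=o(e^{-\beta t})$. It fails to be stable for some $X_0\in\mathcal A_0$ with $\rho$ analytic and $\rho'(t)=O(e^{-\beta t})$.*

*(c) If $\beta=\infty$, the filter fails to be stable for some $X_0\in\mathcal A_0$ with $\rho\in C^\infty$ and $\rho'=O(\omega)$.*

*(d) If $h\ne0$, then for any value of $\beta$ the filter fails to be stable for some $X_0\in\mathcal A_1$ such that both $\rho(t)$ and $\mathbb E(W_tX_0^T)$ are smooth with derivative $O(\omega)$.*

*Proof.* Write $D=-d/dt$.

*Step 1: Stability.* Let $X_0\in\mathcal A_0$. By Lemmas 2.2(a) and 2.3, every resonance satisfies

$$
|y_t|^2\le\|J_0\|\int_t^\infty|\rho'(s)y_0|^2ds. \tag{4.3}
$$

If $\rho'$ has compact support, then $\mathcal I_t=0$ for large $t$.

Now suppose $\beta<\infty$, and let $(y,g)\in\mathcal D_0$. Then $\Pi(D-a^T)y=0$ and $\sigma^Ty=0$. By (4.2), $\Delta(D)y=0$ in the sense of distributions, so

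$$
y_t=\sum_{z\in\mathcal Z}p_z(t)e^{-zt}
$$

for some polynomial vectors $p_z$. Recall that an exponential polynomial whose exponents have nonnegative real parts can tend to zero only if it vanishes identically.

If $\beta\le0$, it follows that $y=0$, and Lemma 2.2(b) gives $J_0=0$. If $0<\beta<\infty$ and $\rho'=o(e^{-\beta t})$, then (4.3) gives $e^{\beta t}y_t\to0$ for every resonance, and again $y=0$. In both cases $\mathcal I_t=0$.

*Step 2: Counterexamples.* Given $(y,g)\in\mathcal D_\varepsilon$ with $y_0\ne0$, put

$$
X_0=-\frac{y_0}{|y_0|^2}\,M_0(y,g)\in\mathcal A_\varepsilon. \tag{4.4}
$$

Then $(y,g)$ is a resonance. The derivatives of $\rho(t)$ and $\mathbb E(W_tX_0^T)$ are $-g_ty_0^T/|y_0|^2$ and $-\sigma^Ty_ty_0^T/|y_0|^2$. By (2.7) and Theorem 3.2, the filter is not stable if

$$
\limsup_{t\to\infty}|y_t|^2/q_t>0. \tag{4.5}
$$

For (b), take $z\in\mathcal Z$ with $\operatorname{Re}z=\beta$, and a solution of (4.1) with $\operatorname{Re}v\ne0$. The pair $(y_t,g_t)=\operatorname{Re}\big(e^{-zt}(v,w)\big)$ belongs to $\mathcal D_0$, and $q_t=O(e^{-2\beta t})$. There are arbitrarily large $t$ with $y_t=e^{-\beta t}y_0$, so (4.5) holds.

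For (c), take the polynomials of Lemma 4.3(ii) and a real $z>0$ with $v(z)\ne0$. Choose a decreasing sequence with $0<c_k\le\min_{[0,2k+2]}\omega$. Fix a smooth function $\vartheta$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define

$$
\varphi_t=e^{-zt}\big(c_{k+1}+(c_k-c_{k+1})\vartheta(t-2k-1)\big),\qquad 2k\le t\le2k+2 .
$$

This function is smooth. Set $y=v(D)\varphi$ and $g=w(D)\varphi$. Then

$$
|y_t|+|g_t|\le Cc_ke^{-zt}\quad\text{for }t\ge2k,\qquad
y_t=c_ke^{-zt}v(z)\quad\text{for }2k\le t\le2k+1 .
$$

By (4.1), the pair belongs to $\mathcal D_0$. It is $O(\omega)$, and it satisfies (4.5) along $t=2k$.

For (d), choose $w_0\in\mathbb R^n$ with $h^Tw_0\ne0$. The polynomials

$$
v(z)=\operatorname{adj}(zI-a^T)h^Tw_0,\qquad w(z)=\det(zI-a^T)\,w_0
$$

satisfy the first equation of (4.1). The preceding construction then gives a suitable pair in $\mathcal D_1$. ∎

**Example 4.5.** Even in $\mathcal A_0$, a small initial state can remove almost all of the steady state error. For $0<\delta<1$, take

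$$
a=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad \sigma=\begin{bmatrix}\delta^2\\ \delta\end{bmatrix},\qquad h=\begin{bmatrix}1&1\end{bmatrix}.
$$

This system is controllable and observable. Equations (4.1) hold with

$$
z=\frac{1-\delta}{1+\delta},\qquad v=(1,-\delta)^T,\qquad w=-\frac{2\delta}{1+\delta}.
$$

The pair $e^{-zt}(v,w)$ has $q_0=2\delta^2/(1-\delta^2)$. Define $X_0$ by (4.4). Since $\ker\sigma^T$ is a line, this pair spans $\mathcal R$. Hence $\mathcal I_t=vv^T/q_0$, and

$$
P_t\to P_\infty=\gamma-\frac{\gamma vv^T\gamma}{v^T\gamma v+q_0}.
$$

At $\delta=0$, the matrix $\operatorname{diag}(2,0)$ solves (1.2), and the corresponding $\bar a$ has the double eigenvalue $-1$. The derivative of (1.2) in $\gamma$ is the Lyapunov operator of $\bar a$, which is invertible. By the implicit function theorem, $\gamma\to\operatorname{diag}(2,0)$ as $\delta\to0$. Therefore

$$
\mathbb E|X_0|^2\to0,\qquad \operatorname{tr}\gamma\to2,\qquad \operatorname{tr}P_\infty\to0 .
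$$

## 5. The total gain

When every filter is stable, a strong anticipation might still keep the error below $\gamma$ for a long time. We measure this effect by

$$
G(X_0)=\int_0^\infty\operatorname{tr}(\gamma-P_t)_+\,dt .
$$

In this section, constants depend only on $(a,\sigma,h)$.

**Theorem 5.1.** *Assume Hypothesis 1.1.*

*(a) For every $X_0\in\mathcal A_0$,*

$$
\int_0^\infty\operatorname{tr}\big(\sigma^T\gamma^{-1}(\gamma-P_t)\gamma^{-1}\sigma\big)_+\,dt\le m .
$$

*If $\sigma=I$, then $G(X_0)\le m\|\gamma\|^2$.*

*(b) We have $\sup_{X_0\in\mathcal A_0}G(X_0)<\infty$ if and only if $\beta<0$.*

The constant $m$ cannot be lowered uniformly over all systems. Equality holds for $a=-I/2$, $\sigma=I$, $h=0$ and $X_0=0$.

*Proof. Step 1: Revealing $\zeta$.* Project $\zeta$ onto $B(L^2)$, and write

$$
\alpha^T\zeta=B(F\alpha)+\alpha^T\zeta',\qquad\alpha\in\mathbb R^m .
$$

Here $F$ is a square integrable $n\times m$ matrix function and $\zeta'\perp B(L^2)$. Set

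$$
\Lambda_\infty=\operatorname{Cov}(\zeta'),\qquad \Lambda_t=\Lambda_\infty+\int_t^\infty F_s^TF_s\,ds,\qquad b_t=\mathbb E[e_t\zeta^T].
$$

Thus $\Lambda_t$ is the conditional covariance of $\zeta$ given $B(L^2_t)$.

The $\sigma$-field generated by $B(L^2_t)$ and $\zeta$ contains $\mathcal F^Z_t$, by (3.2). By (3.1), $X_t-e_t$ is measurable with respect to it. Moreover $e_t\perp B(L^2_t)$ by Lemma 3.1(b). Conditioning on this larger $\sigma$-field gives

$$
\gamma-P_t\le R_t:=b_t\Lambda_t^\dagger b_t^T=\lim_{\delta\downarrow0}b_t(\Lambda_t+\delta I)^{-1}b_t^T. \tag{5.1}
$$

The last equality holds because $\ker\Lambda_t\subset\ker b_t$. Since the trace of the positive part is monotone, it suffices to estimate $R_t$.

*Step 2: Proof of (a).* We use a complementary noise, in the spirit of [13]. For square integrable $u$ with compact support, set

$$
\tilde B(u)=\int_0^\infty u_t^T\big(dW_t-\sigma^T\gamma^{-1}e_t\,dt\big).
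$$

Lemma 3.1(b) shows that $\tilde B(u)\perp B(L^2)$. Furthermore, for $s\le t$,

$$
\mathbb E[e_te_s^T]=e^{\bar a(t-s)}\gamma,\qquad
\mathbb E\Big[e_t\int_0^\infty u^TdW\Big]=\int_0^te^{\bar a(t-s)}\sigma u_s\,ds .
$$

When $\mathbb E\tilde B(u)^2$ is expanded, the double integrals cancel and leave $\|u\|^2$.

Put $H_t=\sigma^T\gamma^{-1}b_t$. As $\zeta$ is independent of $W$,

$$
\mathbb E[\alpha^T\zeta'\,\tilde B(u)]=\mathbb E[\alpha^T\zeta\,\tilde B(u)]=-\int_0^\infty u_t^TH_t\alpha\,dt .
$$

The Cauchy–Schwarz inequality yields $\int_0^\infty H_t^TH_t\,dt\le\Lambda_\infty$. Consequently

$$
\int_0^\infty\operatorname{tr}\big(H_t(\Lambda_t+\delta I)^{-1}H_t^T\big)dt\le\operatorname{tr}\big((\Lambda_\infty+\delta I)^{-1}\Lambda_\infty\big)\le m .
$$

Letting $\delta\downarrow0$ proves the first claim. For $\sigma=I$, use $\operatorname{tr}R_t\le\|\gamma\|^2\operatorname{tr}(\gamma^{-1}R_t\gamma^{-1})$.

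*Step 3: The case $\beta<0$.* Define $Y_t$ by $Y_t\alpha=y_t^{F\alpha}$. Projecting $\alpha^T\zeta'$ onto the Gaussian space of $(W,e_0)$ gives

$$
\alpha^T\Lambda_\infty\alpha\ge\int_0^\infty|\sigma^TY_s\alpha|^2ds+|\alpha+Y_0\alpha|^2 .
$$

If the left side vanishes, Lemma 5.2 below, with $\delta\to0$, gives $Y\alpha=0$, and then $\alpha=0$. So $\Lambda_\infty$ is invertible. Replacing $\zeta$ by $\Lambda_\infty^{-1/2}\zeta$ does not change $R_t$. In this step we may therefore assume that

$$
\Lambda_\infty=I,\qquad \int_0^\infty|\sigma^TY_s\alpha|^2ds\le|\alpha|^2 .
$$

We have $b_t=\gamma Y_t+\tilde b_t$, where $\tilde b_t=\mathbb E[e_t\zeta'^T]$. Since $\Lambda_t\geq I$,

$$
\operatorname{tr}R_t\le2\|\gamma\|^2\operatorname{tr}(Y_t\Lambda_t^{-1}Y_t^T)+2\operatorname{tr}(\tilde b_t\tilde b_t^T).
$$

The covariance function of $e$ is integrable, so $\mathbb E\big(\int u_t^Te_t\,dt\big)^2\le C\|u\|^2$. The components of $\zeta'$ have unit variance. By duality, the last term above has integral at most $C$.

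For the other term, put $Q_t=\int_t^\infty Y_s^TY_s\,ds$. Let $\alpha$ be a unit eigenvector of $\Lambda_t$, with eigenvalue $\lambda\ge1$. Apply Lemma 5.2 with $\delta=\lambda^{-1/(2j+2)}$ to obtain

$$
\alpha^TQ_t\alpha\le C\lambda^{1-\theta},\qquad \theta=\frac1{j+1}.
$$

A positive semidefinite $m\times m$ matrix is at most $m$ times its diagonal part. Applied in an eigenbasis of $\Lambda_t$, this gives $Q_t\le C\Lambda_t^{1-\theta}$. Integration by parts now yields

$$
\begin{aligned}
\int_0^\infty\operatorname{tr}(Y_t\Lambda_t^{-1}Y_t^T)\,dt
&=\operatorname{tr}(Q_0\Lambda_0^{-1})+\int_0^\infty\operatorname{tr}\big(Q_t\Lambda_t^{-1}F_t^TF_t\Lambda_t^{-1}\big)dt\\
&\le Cm+C\int_0^\infty\operatorname{tr}\big(\Lambda_t^{-1-\theta}F_t^TF_t\big)dt .
\end{aligned}
$$

The last integrand is $\theta^{-1}\frac d{dt}\operatorname{tr}\Lambda_t^{-\theta}$, so its integral is at most $m/\theta$. Hence $G$ is bounded on $\mathcal A_0$.

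*Step 4: The case $\beta\ge0$.* If $\beta>0$, Theorems 4.4 and 4.1(a) imply $J_0\ne0$. The initial state of Theorem 4.1(b) then has $G=\infty$.

Let $\beta=0$. Take a solution $(z,v,w)$ of (4.1) with $\operatorname{Re}z=0$ and $\operatorname{Re}v\ne0$. Put $\tilde w=w+h\gamma v$, so that $(zI-\bar a^T)^{-1}h^T\tilde w=v$. For small $\delta>0$, let

$$
f_s=\operatorname{Re}\big(e^{-(z+\delta)s}\tilde w\big),\qquad (y,g)=(y^f,g^f).
$$

Uniformly in $s$,

$$
y_s=e^{-\delta s}\big(\operatorname{Re}(e^{-zs}v)+O(\delta)\big),\qquad \sigma^Ty_s=O(\delta e^{-\delta s}).
$$

Choose $X_0=-y_0|y_0|^{-2}\int_0^\infty g^TdN\in\mathcal A_0$. Then $\mathbb E|\zeta|^2=O(1/\delta)$, and $\nu(f)=\int_0^\infty y^T\sigma\,dW$ has variance $O(\delta)$.

Consider times $\delta^{-1}\le t\le\delta^{-1}\log(1/\delta)$. For these, $e^{-\delta t}\ge\delta$, while the $L^2(\Omega)$ norm of $e^{\bar at}\zeta$ is smaller than any power of $\delta$. The variable

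$$
\eta_t=\nu(f1_{[0,t]})=\nu(f)-B(f1_{(t,\infty)})-y_t^Te^{\bar at}\zeta
$$

is $\mathcal F^Z_t$-measurable, and $\mathbb E\eta_t^2\le Ce^{-2\delta t}/\delta$. Also,

$$
\mathbb E[\nu(f)e_t]=\int_0^te^{\bar a(t-s)}\sigma\sigma^Ty_s\,ds=O(\delta e^{-\delta t}).
$$

By (3.1) and Lemma 3.1(b), it follows that

$$
\mathbb E[\eta_t(X_t-\bar X_t)]=-e^{-\delta t}\big(\gamma\operatorname{Re}(e^{-zt}v)+O(\delta)\big).
$$

Regressing $X_t-\bar X_t$ on $\eta_t$ gives

$$
\operatorname{tr}(\gamma-P_t)\ge c\delta\,|\operatorname{Re}(e^{-zt}v)|^2-C\delta^2 .
$$

The function $|\operatorname{Re}(e^{-zt}v)|^2$ is periodic with positive mean. Integration over our time interval gives $G(X_0)\ge c\log(1/\delta)$ for small $\delta$. ∎

It remains to prove the interpolation inequality used in Step 3.

**Lemma 5.2.** *If $\beta<0$, there is an integer $j\ge1$ such that, for all $f\in L^2$, $t\ge0$ and $0<\delta\le1$,*

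$$
\int_t^\infty|y^f_s|^2ds\le C\delta^{-2j}\int_t^\infty|\sigma^Ty^f_s|^2ds+C\delta^2\int_t^\infty|f_s|^2ds .
$$

*Proof.* A rational matrix function bounded on $\operatorname{Re}z\ge0$ has the form $\Psi(z)=\Psi(\infty)+\int_0^\infty e^{-zs}\psi_s\,ds$, with $\psi$ integrable. Associate with it the operator

$$
(\Psi(D)f)_t=\Psi(\infty)f_t+\int_0^\infty\psi_sf_{t+s}\,ds .
$$

This correspondence respects products. By Plancherel's theorem, the norm of $\Psi(D)$ on $L^2(t,\infty)$ is at most $\sup_{\operatorname{Re}z=0}\|\Psi(z)\|$.

We have $y^f=\Phi(D)f$ with $\Phi(z)=(zI-\bar a^T)^{-1}h^T$. Since $\Pi h^T=0$, we also have $\Pi(zI-a^T)\Phi=0$. Thus (4.2) gives $\Delta\Phi=E_2\sigma^T\Phi$. Let $j\ge1$ be at least the degree of $E_2$, and write

$$
\Phi=\frac{E_2}{(1+\delta z)^j\Delta}\,\sigma^T\Phi+\big(1-(1+\delta z)^{-j}\big)\Phi .
$$

On $\operatorname{Re}z\ge0$, the functions $1/\Delta$ and $z\Phi(z)$ are bounded. There we also have

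$$
|1+\delta z|\ge\delta|1+z|,\qquad |1-(1+\delta z)^{-j}|\le j\delta|z| .
$$

The factor in front of $\sigma^T\Phi$ is therefore bounded by $C\delta^{-j}$, and the second term by $C\delta$. Applying the corresponding operators to $f$ proves the lemma. ∎

## 6. Application to radar tracking

The model of [8, Section 6] consists of two blocks of the same form, one for the range and one for the bearing. In the first block, the state consists of the range $r_t$, its velocity and its acceleration. The coefficients are

$$
a=\begin{bmatrix}0&1&0\\0&0&1\\0&0&\kappa-1\end{bmatrix},\qquad
\sigma=\begin{bmatrix}0\\0\\ \sigma_1\end{bmatrix},\qquad
h=\begin{bmatrix}s_1^{-1}&0&0\end{bmatrix},
$$

with $\sigma_1,s_1>0$. This system is controllable and observable.

In (4.1), the condition $\sigma^Tv=0$ gives $v_3=0$. The third and second rows of the other equation then give $v_2=0$ and $v_1=0$. Hence $\mathcal Z$ is empty, both for this block and for the full model. By Theorems 4.4 and 5.1, the radar filter is stable for every $X_0\in\mathcal A_0$, and its total gain is bounded independently of the anticipation.

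Now add a Doppler measurement of the velocity to the range block, with noise level $s_2>0$:

$$
h=\begin{bmatrix}s_1^{-1}&0&0\\0&s_2^{-1}&0\end{bmatrix}.
$$

Then $\operatorname{rank}h>\operatorname{rank}\sigma$, so no decay rate of $\rho'$ ensures stability. Solving (2.1) shows that the elements of $\mathcal D_0$ are

$$
y=(\varphi,0,0)^T,\qquad g=-(s_1\dot\varphi,\ s_2\varphi)^T,\qquad\varphi\in H^1(\mathbb R_+).
$$

For these pairs,

$$
q_t=s_1s_2\,\varphi_t^2+\int_t^\infty(s_1\dot\varphi_s+s_2\varphi_s)^2ds .
$$

Lemma 2.2 gives $J_0=\operatorname{diag}\big((s_1s_2)^{-1},0,0\big)$. We obtain three conclusions for $X_0\in\mathcal A_0$.

*(i)* If $\operatorname{Var}(r_0)<s_1s_2$, the filter is stable whatever the correlation, by Theorem 4.1(c).

*(ii)* The initial range

$$
r_0=s_2\int_0^\infty e^{-s_2t/s_1}\,d(N^2_t-N^1_t)
$$

has variance exactly $s_1s_2$, and it makes $\varphi_t=e^{-s_2t/s_1}$ a resonance. Then $\mathcal I_t=J_0$, and

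$$
\lim_{t\to\infty}\mathbb E(r_t-\hat r_t)^2=\Big(\frac1{\gamma_{11}}+\frac1{s_1s_2}\Big)^{-1},
$$

where $\gamma_{11}$ is the classical steady state error for the range. By Theorem 4.1(a), no initial state in $\mathcal A_0$ does better, even along a sequence of times tending to infinity.

*(iii)* Take $\varphi_t=e^{-t}\cos t$ in (4.4). By Lemma 2.3 this pair spans $\mathcal R$, so $\mathcal I_t=\operatorname{diag}(\varphi_t^2/q_t,0,0)$. This function is periodic and nonconstant. By Theorem 3.2, the error covariance has no limit, although the coefficients are constant and $\rho'$ is analytic and exponentially decaying.

## References

[1] K. K. Aase, T. Bjuland, B. Øksendal. An anticipative linear filtering equation. *Systems Control Lett.* 60 (2011).

[2] E. Y. Chow, A. S. Willsky. Analytical redundancy and the design of robust failure detection systems. *IEEE Trans. Automat. Control* 29 (1984).

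[3] B. A. Francis. The optimal linear-quadratic time-invariant regulator with cheap control. *IEEE Trans. Automat. Control* 24 (1979).

[4] D. C. Fraser, J. E. Potter. The optimum linear smoother as a combination of two optimum linear filters. *IEEE Trans. Automat. Control* 14 (1969).

[5] R. E. Kalman, R. S. Bucy. New results in linear filtering and prediction theory. *J. Basic Eng.* 83 (1961).

[6] H. Kwakernaak, R. Sivan. *Linear Optimal Control Systems*. Wiley, 1972.

[7] H. Kwakernaak, R. Sivan. The maximally achievable accuracy of linear optimal regulators and linear optimal filters. *IEEE Trans. Automat. Control* 17 (1972).

[8] G. Lin, Y. Liu, S. Tindel. On the anticipative nonlinear filtering problem and its stability. *Appl. Math. Optim.* 84 (2021), 399–423. Author order and numbering follow arXiv:1902.08168.

[9] D. Q. Mayne. A solution of the smoothing problem for linear dynamic systems. *Automatica* 4 (1966).

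[10] M. V. H. Nguyen, S. Park. A PDE approach to quantitative asymptotic stability of the optimal filter in the linear detectable setting. arXiv:2610.02850 (2026).

[11] D. Ocone, E. Pardoux. Asymptotic stability of the optimal filter with respect to its initial condition. *SIAM J. Control Optim.* 34 (1996).

[12] R. van Handel. When do nonlinear filters achieve maximal accuracy? *SIAM J. Control Optim.* 48 (2009); arXiv:0901.1084.

[13] H. L. Weinert, U. B. Desai. On complementary models and fixed-interval smoothing. *IEEE Trans. Automat. Control* 26 (1981).
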